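# Eventual Quadratic Convergence to a Global Minimizer for Bounded Analytic Design Centering, Tolerancing and Tuning Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An implementable algorithm is given for design centering, tolerancing and tuning (DCTT) problems whose feasible, tolerance and tuning sets are nonempty and lie in known cubes. For real analytic data, and for data in a quasianalytic Denjoy–Carleman class, the whole sequence of designs converges to a global minimizer. Accuracy $\eta$ is reached after $O(\log\log(1/\eta))$ exact arithmetic operations and derivative evaluations, worst-case analyses included. No constraint qualification, convexity, nondegeneracy or genericity is assumed. The bound is asymptotic: its constant and the order of the derivatives used depend on the problem and are not estimated. Its order is optimal among algorithms with rational constants, and no deterministic algorithm attains it on a Gevrey class larger than the analytic one.

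## 1. Introduction

A manufactured device differs from its nominal design $x\in\mathbb R^n$ by an error $\varepsilon$ in a tolerance set $E$. Once the error is known, it may be offset by a tuning $\tau$ from a set $T$. Every device can be brought within the specifications $\zeta^k\le0$, $k\in K$, exactly when

$$\psi_{E,T}(x)\triangleq\max_{\varepsilon\in E}\ \min_{\tau\in T}\ \max_{k\in K}\ \zeta^k(x,\varepsilon,\tau)\le 0. \tag{1}$$

The DCTT problem is to minimize a cost under such constraints [1,2].

Polak [3] gave the first implementable algorithm for this problem, that is, one in which every infinite operation has a truncation rule. It replaces $E$ by finite sets of scenarios and solves the resulting nonlinear programs approximately. His main result [3, Theorem 5] states that accumulation points are feasible and satisfy a condition of F. John type for some selection of tunings. It asserts neither convergence of the sequence, nor minimality, nor a rate. The Appendix gives a polynomial example in which that algorithm can converge to a point with a feasible direction of descent.

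Later work includes smoothing methods for min-max-min problems [4], column-and-constraint generation [5], and the global algorithm of Djelassi and Mitsos [6]. The last two obtain lower bounds from finite scenario sets. In the same example, such a bound needs at least of the order of $\eta^{-1/2}$ scenarios to have accuracy $\eta$.

More is known when there is no tuning. Bounds polynomial in $1/\eta$ hold for approximate Kuhn–Tucker points under concavity and regularity assumptions [7]. Quadratic convergence holds under the reduction ansatz and further nondegeneracy conditions [8,9]. Conditions of this kind are generic [10], but they exclude, for instance, a continuum of worst cases. We know of no published superlinear rate for general constraints of the form (1).

In this paper we show that, for bounded and feasible problems with analytic or quasianalytic data, none of these conditions is needed. Theorem 1 states that some global minimizer is part of a *regular* zero of a square system of equations. The system is built from derivatives of the data at that design and at finitely many values of the other variables. Theorem 2, the main result, gives an algorithm which searches among such systems and eventually keeps one. Its Newton iterates then converge R-quadratically, and their design part tends to a global minimizer. The search is exhaustive, and we give no bound on its duration.

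Several ideas are borrowed.

- The description of definable points by regular systems comes from model theory. For analytic data, a version of Theorem 1 in which the data may be evaluated at several designs can be derived from Gabrielov's complement theorem [11] and the results of Jones and Wilkie [12]. Our proof is direct, uses a single design, and covers quasianalytic data.
- The use of derivations follows Wilkie [13]. The last step of the proof is the desingularization argument of [14], a relative of numerical deflation [15].
- Systems are enumerated and examined by Newton's method in [16]. Keeping a hypothesis until it is refuted is Gold's identification by enumeration [17].

The contribution is the convergence and complexity theorem for DCTT, with the lower bounds which delimit it.

## 2. Problem Reduction to a Regular System of Equations

We consider the problem treated in [3]:

$$P:\quad \min\{f^0(x)\mid \psi(x)\le0\},\qquad 
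\psi(x)\triangleq\max\Big\{f(x),\ \max_{\omega\in\Omega}\phi(x,\omega),\ \psi_{E,T}(x)\Big\}. \tag{2}$$

Here $K$ is finite, and each of $\Omega,E,T$ is described by finitely many inequalities $g\le 0$. The *data* are $f^0,f,\phi$, the $\zeta^k$, and the functions in these inequalities. We regard them all as functions of $(x,y)$, where $y=(\omega,\varepsilon,\tau)\in\mathbb R^d$ and $d\ge1$. Let $F=\{x\mid\psi(x)\le0\}$, and let $v^*$ be the optimal value. Norms and distances refer to the maximum norm.

**Assumption 1:** The data are continuously differentiable. The sets $F,\Omega,E,T$ are nonempty and lie in known cubes with integer vertices.

To state the second assumption, let $\mathcal O$ be the ring of formal series $a=\sum_r a_rt^r$ with real coefficients and rational exponents $r\ge0$, having only finitely many terms below any given exponent. We order $\mathcal O$ by the sign of the lowest nonzero coefficient. An infinite sum converges in $\mathcal O$ if the lowest exponents of its summands tend to infinity.

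Let $a^{[N]}$ be the sum of the terms of $a$ with $r<N$. A function $\gamma$ of small $t>0$ has the *expansion* $a$, written $\gamma\sim a$, if

$$\gamma(t)-a^{[N]}(t)=O(t^N)\quad\text{as } t\downarrow0,\text{ for every }N.$$

It is *flat* if $\gamma\sim0$. Expansions are unique, and they respect sums, products, maxima and weak inequalities. Every $a$ is the expansion of some function: take $\gamma(t)=a^{[N(t)]}(t)$, with $N(t)\to\infty$ sufficiently slowly. A vector of series is called an *arc*, and it is *based* at its constant term.

**Assumption 2:** The data are $C^\infty$. Their restrictions to compact boxes are definable, with real parameters, in an o-minimal expansion of the real field with the following property:

$$\begin{gathered}\text{every bounded definable function on }(0,1)\text{ has an expansion in }\mathcal O,\\ \text{and it vanishes for all small }t\text{ if it is flat.}\end{gathered}\tag{3}$$

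Apart from (3), we use only two facts about definability. Semialgebraic sets are definable, and so is any set obtained from definable sets by logical connectives and quantifiers over $\mathbb R$.

**Proposition 1 ([18]; [19, Section 5]):** Assumption 2 holds in each of the following cases.

a) The data are real analytic.

b) The data are $C^\infty$, and on each compact set every data function $G$ satisfies $|D^\alpha G|\le A^{|\alpha|+1}M_{|\alpha|}$ for some $A$ and all $\alpha$. Here $1\le M_0\le M_1\le\cdots$ is a fixed sequence, $M_k/k!$ is logarithmically convex, and $\sum_k M_k/M_{k+1}=\infty$.

In both cases (3) is the Puiseux expansion of definable functions of one variable. Case b) is that of the quasianalytic Denjoy–Carleman classes.

For the rest of this section, Assumptions 1 and 2 are in force. A real function on a Euclidean space is called *tame* if it is locally Lipschitz and its restrictions to compact boxes are definable. Finite maxima preserve tameness, as do maximization and minimization over compact definable sets. In particular, $\psi$ is tame.

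**Proposition 2:** Let $G$ be tame.

a) If $\gamma\sim a$, then $G\circ\gamma$ has an expansion which depends only on $a$. We denote it by $G(a)$.

Suppose also that $S=\{G\le0\}$ is nonempty and compact.

b) For each compact box $B\supset S$ there is a $\theta>0$ such that
$$\max\{\operatorname{dist}(u,S)\mid u\in B,\ G(u)\le t\}=O(t^\theta)\quad\text{as }t\downarrow0. \tag{4}$$

c) If $G(a)\le0$, then $a$ is the expansion of a function with values in $S$.

**Proof:** a) By (3), $G(a^{[N]}(t))$ has an expansion for each $N\ge1$. By Lipschitz continuity, this function differs from $G(\gamma(t))$ by $O(t^N)$. The expansions for $N$ and for $N'>N$ therefore agree below the exponent $N$. Their limit is the expansion of $G\circ\gamma$.

b) The left side of (4) is bounded and definable, and it tends to zero by compactness. Its expansion thus has no constant term.

c) Let $\gamma\sim a$. For every $N$ we have $G(\gamma(t))\le t^N$ for small $t$. By b), $\operatorname{dist}(\gamma(t),S)$ is flat. Replace $\gamma(t)$ by a nearest point of $S$. ∎

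A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ such that $\partial(bc)=b\,\partial c+c\,\partial b$. It vanishes on $\mathbb Q$ and is not required to be continuous. Let $\partial$ act on $\mathcal O$ coefficient by coefficient, and put

$$\sigma a\triangleq\sum_{k\ge0}\frac{t^k}{k!}\,\partial^ka. \tag{5}$$

By the Leibniz rule, $\sigma$ is a ring automorphism of $\mathcal O$, whose inverse is obtained from $-\partial$. It fixes the powers of $t$ and preserves the lowest term of every series. Hence it preserves the ordering, the base points of arcs, and convergent sums. It fixes a real number $c$ if and only if $\partial c=0$.

We call a tame function $G$ *invariant at* a real point $c$ if $G(\sigma a)=\sigma G(a)$ for all arcs $a$ based at $c$. The same identity then holds for $\sigma^{-1}$. The next result shows that invariance passes through all the operations in (2).

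**Proposition 3:**

a) Let $G$ be tame and $C^\infty$. It is invariant at $c$ if
$$\partial\big(D^\alpha G(c)\big)=\sum_l D_lD^\alpha G(c)\,\partial c_l\quad\text{for every multi-index }\alpha. \tag{6}$$

b) If $G_1,G_2$ are invariant at $c$, so are $-G_1$ and $\max\{G_1,G_2\}$.

c) Let $g$ and $G$ be tame, and let $S=\{g\le0\}$ be nonempty and compact. Suppose that, for every $w\in S$, $g$ is invariant at $w$ and $G$ is invariant at $(c,w)$. Then $\min_{w\in S}G(\cdot,w)$ and $\max_{w\in S}G(\cdot,w)$ are invariant at $c$.

**Proof:** a) By Taylor's theorem, for every arc $a$ based at $c$,

$$G(a)=\sum_\alpha D^\alpha G(c)\,(a-c)^\alpha/\alpha!,$$

and likewise for the derivatives of $G$. The $k$-th derivative of the power series $\sigma c$ at $t=0$ is $\partial^kc$.

By (6), $\partial$ obeys the same chain rule as $d/dt$. Consequently $\partial^k(D^\alpha G(c))$ and the $k$-th derivative of $D^\alpha G(\sigma c)$ at $t=0$ are given by the same Faà di Bruno polynomial. Thus $\sigma(D^\alpha G(c))=D^\alpha G(\sigma c)$. Re-expansion of the formal Taylor series about $\sigma c$ now gives

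$$\sigma G(a)=\sum_\alpha D^\alpha G(\sigma c)\,(\sigma a-\sigma c)^\alpha/\alpha!=G(\sigma a).$$

b) This holds because $\sigma$ is additive and preserves the ordering.

c) By b), it suffices to treat $V=\min_{w\in S}G(\cdot,w)$. Let $a$ be based at $c$, and fix $N$. Let $w(t)$ be the lexicographically least minimizer of $G(a^{[N+1]}(t),\cdot)$ on $S$. This function is bounded and definable, so it has an expansion $b$. The arc $b$ is based in $S$ and satisfies $g(b)\le0$.

By Lipschitz continuity, $G(a,b)-V(a)$ has no term with exponent below $N+1$. Hence

$$G(a,b)\le V(a)+t^N.$$

Since $g(\sigma b)=\sigma g(b)\le0$, Proposition 2c) shows that $\sigma b$ is the expansion of a function with values in $S$. Therefore

$$V(\sigma a)\le G(\sigma a,\sigma b)=\sigma G(a,b)\le\sigma V(a)+t^N.$$

As $N$ is arbitrary, $V(\sigma a)\le\sigma V(a)$. The same argument, applied to $\sigma^{-1}$ and the arc $\sigma a$, gives the reverse inequality. ∎

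Since $P$ may have many solutions, we single one out. Put

$$(\Phi_0,\Phi_1,\dots,\Phi_n)(x)=(f^0(x),x^1,\dots,x^n),$$

and let $\hat x$ minimize this vector lexicographically over the compact set $F$. Then $\hat x$ is a global minimizer of $P$. We call a derivation *compatible* if (6) holds for every data function at every point $c=(\hat x,y)$, $y\in\mathbb R^d$.

**Proposition 4:** Every compatible derivation vanishes on all the coordinates of $\hat x$.

**Proof:** Let $c_r=\Phi_r(\hat x)$, and define

$$G_0=\psi,\qquad G_{r+1}=\max\{G_r,\ \Phi_r-c_r\},\qquad S_r=\{G_r\le0\}.$$

For $r=0,\dots,n$, the set $S_r$ is compact, and $\hat x$ minimizes $\Phi_r$ on it. By Proposition 3, $G_0$ and all the $\Phi_r$ are invariant at $\hat x$.

Suppose that $G_r$ is invariant at $\hat x$. Then $G_r(\sigma^{\pm1}\hat x)=\sigma^{\pm1}G_r(\hat x)\le0$. By Proposition 2c), both arcs $\sigma^{\pm1}\hat x$ are expansions of functions with values in $S_r$. Consequently

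$$\sigma^{\pm1}c_r=\Phi_r(\sigma^{\pm1}\hat x)\ge c_r.$$

These two inequalities give $\sigma c_r=c_r$. Thus $\partial c_r=0$, and $G_{r+1}$ is invariant at $\hat x$. Induction on $r$ completes the proof. ∎

We now describe the equations. For $m\ge1$, let $u=(x,y_1,\dots,y_m)\in\mathbb R^{n+md}$. Let $\mathcal A_m$ be the ring of functions of $u$ generated over $\mathbb Q$ by the coordinates of $u$ and the functions

$$D^\alpha G(x,y_j),\qquad G\text{ a data function},\quad \alpha\text{ any multi-index},\quad 1\le j\le m.$$

This ring is closed under partial differentiation. A *system* is a map $H:\mathbb R^{n+md}\to\mathbb R^{n+md}$ with components in $\mathcal A_m$. A zero of $H$ is *regular* if the Jacobian $DH$ is nonsingular there. Because the coefficients are rational, the expressions defining systems can be listed without evaluating the data.

**Theorem 1:** Under Assumptions 1 and 2, some system has a regular zero of the form $(\hat x,y_1^*,\dots,y_m^*)$.

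**Proof:** We first find finitely many equations which determine $x$ to first order.

Introduce one block $Y_y$ of $d$ variables for each $y\in\mathbb R^d$. Define a ring $\mathcal A$ in the same way as $\mathcal A_m$, using all these blocks. Each of its elements depends on finitely many variables. For $h\in\mathcal A$, let $e(h)$ and $dh$ be its value and differential at the point $x=\hat x$, $Y_y=y$. The differential lies in the real vector space whose basis consists of the differentials of the variables. The homomorphism $e:\mathcal A\to\mathbb R$ is onto, since every real number is a coordinate of some $y$.

Let $L$ be the span of $\{dh\mid e(h)=0\}$. Suppose that $dx^l\notin L$ for some $l$. Choose a linear functional $\lambda$ which vanishes on $L$ and has $\lambda(dx^l)=1$, and put

$$\partial(e(h))\triangleq\lambda(dh).$$

This is well defined, because $e(h)=e(h')$ implies $dh-dh'\in L$. The sum and product rules show that $\partial$ is a derivation. Taking $h=D^\alpha G(x,Y_y)$ shows that it is compatible. But $\partial\hat x^l=1$, contrary to Proposition 4. Hence $dx^1,\dots,dx^n\in L$.

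These $n$ memberships involve only finitely many blocks. There are therefore an $m$ and a point $\hat u=(\hat x,\hat y_1,\dots,\hat y_m)$ such that, with $\mathcal I=\{h\in\mathcal A_m\mid h(\hat u)=0\}$,

$$dx^1,\dots,dx^n\in\operatorname{span}\{dh(\hat u)\mid h\in\mathcal I\}. \tag{7}$$

Choose $\mathbf h=(h_1,\dots,h_r)$ in $\mathcal I$ whose differentials at $\hat u$ form a basis of this span. Split the coordinates as $u=(u',u'')$, with $u'\in\mathbb R^r$, so that $\Delta=\det D_{u'}\mathbf h$ is nonzero at $\hat u$. If $r=n+md$, we are done. Otherwise the set $Z=\{\mathbf h=0\}$ is, near $\hat u$, the graph of a smooth definable function of $u''$. We show that $x$ is constant on it near $\hat u$.

For each coordinate $u''_s$, define the vector field

$$\mathcal D_sh=\Delta\,D_{u''_s}h-D_{u'}h\;\operatorname{adj}(D_{u'}\mathbf h)\;D_{u''_s}\mathbf h .$$

It maps $\mathcal A_m$ into itself and annihilates $h_1,\dots,h_r$. It is therefore tangent to $Z$, where, in the coordinates $u''$, it is $\Delta$ times differentiation with respect to $u''_s$.

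If $dh(\hat u)$ lies in the span in (7), then $\mathcal D_sh(\hat u)=0$. Hence

$$\mathcal D_s\mathcal I\subset\mathcal I,\qquad \mathcal D_sx^l\in\mathcal I.$$

It follows that all the functions $\mathcal D_{s_1}\cdots\mathcal D_{s_k}x^l$, $k\ge1$, vanish at $\hat u$. Write $x(u'')$ for the restriction of $x$ to $Z$. Since $\Delta(\hat u)\ne0$, induction on the order shows that all derivatives of $x(u'')$ of positive order vanish at $\hat u''$. The definable function

$$t\mapsto\max\{\|x(u'')-\hat x\|\mid\|u''-\hat u''\|\le t\}$$

is thus flat. By (3), it is zero for small $t$.

Finally, choose a rational vector $q$ close to $\hat u''$. The system $H=(\mathbf h,\ u''-q)$ has a zero on $Z$ at which $\Delta\neq0$ and $x=\hat x$. This zero is regular. ∎

The following example shows the role of higher derivatives. Minimize $x$ subject to $x^2\le1$ and

$$\zeta(x,\varepsilon)=-\big(\varepsilon_1^4+b(x)\varepsilon_1^2\varepsilon_2^2+\varepsilon_2^4\big)-(\varepsilon_1^2+\varepsilon_2^2)^3\le0\quad\text{for all }\varepsilon\in[-1,1]^2.$$

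Let $b$ be analytic, with $b'>0$ and $b(\hat x)=-2$ at some $\hat x\in(-1,1)$. Then $F=[\hat x,1]$. At each feasible design the only active scenario is $\varepsilon=0$, where $\nabla\zeta=0$. The F. John condition therefore holds throughout $F$. In contrast, the system $(\varepsilon_1,\ \varepsilon_2,\ D^2_{\varepsilon_1}D^2_{\varepsilon_2}\zeta-8)$ has the single zero $(\hat x,0,0)$, which is regular.

## 3. The Implementable Algorithm

Theorem 1 does not say which system to use. We shall try them in turn, and use slowly refined discretizations of $P$ to reject the wrong ones. For $i\ge3$, let

$$\alpha_i=1/\lceil\log_2i\rceil,\qquad \beta_i=1/\lceil\log_2\log_2i\rceil .$$

For every $\theta>0$, we have $i^{-\theta}=o(\alpha_i)$ and $\alpha_i^\theta=o(\beta_i)$.

Let $X$ be the known cube containing $F$. We need nonempty finite sets such that

$$X_i,\Omega_i,E_i,T_i\ \text{ are within Hausdorff distance }o(\alpha_i)\text{ of }\ X,\Omega,E,T. \tag{8}$$

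Under Assumption 2, the following *lattice rule* provides them. Let $X_i=X\cap i^{-2}\mathbb Z^n$. Let $E_i$ consist of those points of the lattice of mesh $i^{-2}$, in the cube containing $E$, at which all the functions describing $E$ are at most $1/i$. If there is no such point, take the origin. Treat $\Omega$ and $T$ in the same way.

To verify (8), note that for large $i$ a lattice point nearest to a point of $E$ belongs to $E_i$, by Lipschitz continuity. Conversely, by (4), every point of $E_i$ is within $O(i^{-\theta})$ of $E$. The sizes of these sets are polynomial in $i$.

Let $\psi_i$ be defined as $\psi$ is, with $\Omega_i,E_i,T_i$ in place of $\Omega,E,T$. Let $z_i$ solve the finite problem

$$v_i\triangleq\min\{f^0(x)\mid x\in X_i,\ \psi_i(x)\le\alpha_i\}. \tag{9}$$

If (9) is infeasible, set $v_i=+\infty$ and $z_i=0$.

**Proposition 5:** Suppose that Assumption 1 and (8) hold. Then $|\psi_i-\psi|=o(\alpha_i)$ uniformly on bounded sets, problem (9) is feasible for large $i$, and $\limsup v_i\le v^*$. If Assumption 2 also holds, then $v_i\ge v^*-\beta_i/2$ for large $i$.

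**Proof:** The first claim follows from (8) and the Lipschitz continuity of the data on bounded sets. A point of $X_i$ nearest to a global minimizer satisfies $\psi_i\le o(\alpha_i)$ and has cost $v^*+o(\alpha_i)$. This gives the next two claims.

For large $i$ we have $\psi(z_i)\le2\alpha_i$. Under Assumption 2, (4) gives $\operatorname{dist}(z_i,F)=O(\alpha_i^\theta)$. Hence $v_i\ge v^*-O(\alpha_i^\theta)$, and $\alpha_i^\theta=o(\beta_i)$. ∎

A *candidate* is a pair $(H,u)$ consisting of an expression for a system and a rational starting point.

**Master Algorithm**

*Parameters:* A computable list of candidates in which every candidate occurs infinitely often.

*Data:* Finite sets satisfying (8).

*Step 0:* Set $i=3$ and $j=0$. Load the first candidate $(H,u)$.

*Step 1:* Compute $z_i$ and $v_i$ from (9).

*Step 2:* Repeat the following $2^i$ times.

- Set $j=j+1$.
- If a required derivative is unavailable, or $DH(u)$ is singular, go to Step 4.
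- Compute $s=-DH(u)^{-1}H(u)$. If $\|s\|>2^{-2^j}$, go to Step 4. Otherwise set $u=u+s$.

*Step 3:* Let $x$ be the design part of $u$. If
$$\psi_i(x)\le\alpha_i\quad\text{and}\quad f^0(x)\le v_i+\beta_i, \tag{10}$$
set $x_i=x$ and go to Step 5.

*Step 4:* Set $x_i=z_i$. Replace $(H,u)$ by the next candidate, and set $j=0$.

*Step 5:* Increase $i$ by one and return to Step 1. ∎

Every iteration is finite. No Lipschitz constant, growth exponent or active set has to be known. By an *operation* we mean an exact arithmetic operation, a comparison, or the evaluation at one point of a data function or one of its partial derivatives.

**Theorem 2:** Suppose that Assumption 1 holds, and let $\{x_i\}$ be constructed by the Master Algorithm.

a) For any sets satisfying (8), every accumulation point of $\{x_i\}$ is a global minimizer of $P$.

b) Suppose that Assumption 2 also holds, as it does for analytic data, and that the lattice rule is used. Then Step 4 is executed only finitely often, and the Newton iterates of the last candidate converge R-quadratically. There are a global minimizer $x^*$ and constants $i_0,C$ such that, for $i\ge i_0$ and $N_i=2^i$,

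$$\|x_i-x^*\|\le2^{-2^{N_i}}, \tag{11}$$

and $x_i$ is obtained within $CN_i$ operations in total. Thus, as $\eta\downarrow0$, the error is and remains at most $\eta$ after $O(\log\log(1/\eta))$ operations. The constants depend on the problem and on the list.

**Proof:** a) For large $i$, the point $x_i$ satisfies (10), whether it comes from Step 3 or from Step 4. By Proposition 5, every accumulation point $\bar x$ satisfies $\psi(\bar x)\le0$ and $f^0(\bar x)\le v^*$.

b) Let $H$ and its regular zero $u^*=(\hat x,y^*_1,\dots,y^*_m)$ be given by Theorem 1. Since $H$ is smooth, there is a $C_0\ge1$ such that, near $u^*$, the Newton map $u\mapsto u^+$ is defined and

$$\|u^+-u^*\|\le C_0\|u-u^*\|^2.$$

Choose a rational $u_0$ in a ball about $u^*$ where this holds, with $C_0\|u_0-u^*\|\le1/8$. Its Newton iterates satisfy

$$\|u_j-u^*\|\le8^{-2^j},\qquad \|u_j-u_{j-1}\|\le2\cdot8^{-2^{j-1}}\le2^{-2^j}\qquad(j\ge1).$$

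Hence the candidate $(H,u_0)$ is never rejected in Step 2.

Whenever this candidate reaches Step 3 in iteration $i$, we have $j\ge N_i$, so that $\|x-\hat x\|\le8^{-2^{N_i}}$. By Proposition 5,

$$\psi_i(x)\le o(\alpha_i),\qquad f^0(x)\le v^*+o(\beta_i)\le v_i+\beta_i/2+o(\beta_i)$$

for large $i$. These estimates do not depend on when the candidate was loaded. There is therefore an $i_1$ such that it is not rejected in any iteration $i\ge i_1$.

If Step 4 were executed infinitely often, this candidate would be loaded after iteration $i_1$, because it occurs infinitely often in the list. It would then never be replaced, which is a contradiction. Thus some candidate, possibly a different one, is kept in all iterations $i\ge i_0$.

Let $\tilde u_j$ be the Newton iterates of that candidate. They pass every test in Step 2, so they converge to a point $\tilde u$, and

$$\|\tilde u_j-\tilde u\|\le\sum_{l>j}2^{-2^l}\le2^{-2^j}.$$

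Let $x^*$ be the design part of $\tilde u$. At the end of iteration $i\ge i_0$ we have $j\ge N_i$, which proves (11). By a), $x^*$ is a global minimizer.

The iterations before $i_0$ use finitely many operations. In iteration $i\ge i_0$, Steps 1 and 3 use a number polynomial in $i$. Step 2 consists of $N_i$ Newton steps on a fixed system, and each threshold $2^{-2^j}$ is the square of the preceding one. The total through iteration $i$ is therefore $O(N_i)$. For the last claim, take the least $i\ge i_0$ with $N_i\ge\log_2\log_2(1/\eta)$. ∎

A global minimizer satisfies the necessary condition of [3, Section 3] for *every* feasible selection of tunings. The conclusion of Theorem 2 therefore contains that of [3, Theorem 5]. Part a) is the familiar consistency of discretization, and the new assertion is part b).

The proofs use only that $\psi$ is built from the data by finitely many maxima and minima, taken over finite sets or over compact sets described by inequalities. They apply without change to several constraints of each kind, and to several alternating rounds of errors and tunings.

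## 4. Conclusion

For bounded, feasible DCTT problems with analytic or quasianalytic data, a global minimizer can be computed at the asymptotic cost of Newton's method on a regular system. Minimizers, worst cases and optimal tunings may form continua, and Kuhn–Tucker multipliers need not exist.

The result concerns the attainable rate in exact arithmetic, and it makes no claim of practical efficiency. The grids grow exponentially with the dimensions. We have no bound on $i_0$ or on the size of the final system, and the algorithm does not detect that its last rejection has occurred. Promising candidates, such as Kuhn–Tucker systems suggested by the method of [3], may be interleaved with the list without affecting the proof.

## APPENDIX

## A COMPARISON OF ATTAINABLE RATES

We first compare Theorem 2 with outer approximations. Let $E=[-1,1]$ and $T=[0,1]$, omit $\phi$, write $x=(a,b)$, and take

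$$f^0=\tfrac12\big[(a+1)^2+(b-1)^2\big],\qquad f=a^2+b^2-9,\qquad \zeta=\tau(\varepsilon-a)+(1-\tau)(b-\varepsilon). \tag{A1}$$

Since $\min_\tau\zeta=\min\{\varepsilon-a,\ b-\varepsilon\}$, a scenario $\varepsilon$ is violated exactly when $a<\varepsilon<b$. A feasible design thus has $a\ge b$, $a\ge1$ or $b\le-1$. The unique global minimizer is the origin, with cost $1$. Theorem 2b) applies to this problem.

**Theorem A1:** For problem (A1):

a) Each point $(s,s)$ with $0<|s|<1$ has a feasible direction of descent. Yet it is the limit of a run of Master Algorithm 3 of [3], with suitable parameters, exact local minimization and exact worst-case analysis.

b) Let $0<\eta<1/4$. If replacing $E$ by a finite subset $E'$ gives an optimal value of at least $1-\eta$, then $|E'|\ge\lfloor1/(2\sqrt\eta)\rfloor$.

**Proof:** a) The diagonal is feasible near $(s,s)$, and the cost along it is $1+s^2$. This gives the direction of descent.

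Starting from $[-1,1]$, construct by bisection nested intervals $[a_i,b_i]$ containing $s$. Let the $i$-th scenario set consist of the midpoints of the earlier intervals. Near $x_i=(a_i,b_i)$, its constraints reduce to $a\ge a_i$, present if $a_i>-1$, and $b\le b_i$, present if $b_i<1$. Hence $x_i$, with optimal tunings, is a local minimizer of the $i$-th nonlinear program.

The worst scenario at $x_i$ is the midpoint of $[a_i,b_i]$, with violation $2^{-i}$. If the dropping thresholds of [3] satisfy $\hat\delta_j<2^{-j}$, no scenario is dropped. This is therefore a run of that algorithm, and $x_i\to(s,s)$.

b) For $|s|\le\sqrt\eta$, the design $(s-2\eta,\ s+2\eta)$ satisfies $f\le0$ and has cost $s^2+(1-2\eta)^2<1-\eta$. It must violate a scenario in $E'$. Thus every open subinterval of $[-\sqrt\eta,\sqrt\eta]$ of length $4\eta$ meets $E'$. ∎

Next, the order in Theorem 2 cannot be lowered. The argument is classical; compare [20].

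**Theorem A2:** An algorithm whose only constants are finitely many rationals needs at least $\log_2\log_2(1/\eta)-O(1)$ operations to approximate the solution of $\min\{-x\mid x^2-2\le0\}$ within $\eta$.

**Proof:** All computed numbers are rational. The height of a reduced fraction $p/q$ is $\max\{|p|,|q|\}$. One operation on numbers of height at most $h$ gives a number of height at most $2h^2$. After $W$ operations, all heights therefore satisfy $2h\le(2h_0)^{2^W}$, where $h_0$ bounds the heights of the constants. Since $|p^2-2q^2|\ge1$, a rational of height $h$ is at distance at least $1/(4h^2)$ from $\sqrt2$. ∎

Finally, Assumption 2 cannot be replaced by infinite differentiability. The Gevrey class $\mathcal G^s$ is defined by local bounds $|h^{(k)}|\le A^{k+1}(k!)^s$, and $s=1$ gives the analytic functions. For $0\le h\le1$, consider

$$\min\{x\mid x^2-4\le0,\ \ h(\varepsilon)-x\le0\text{ for all }\varepsilon\in[0,1]\}, \tag{A2}$$

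whose solution is $\max_{[0,1]}h$.

**Theorem A3:** Let $s>1$. Consider a deterministic algorithm which has access to $h$ only through point values of $h$ and its derivatives. Let $\xi_W$ be its estimate of the solution of (A2) after $W$ operations. There is an $h\in\mathcal G^s$ with $0\le h\le1$ such that

$$\big|\xi_W-\max_{[0,1]} h\big|\ge\exp\big(-W^{3/(s-1)}\big)\quad\text{for infinitely many }W.$$

**Proof:** Put $\kappa=(s-1)/2$. Choose $U\in\mathcal G^{s-\kappa}$ with compact support in $(0,1)$, with $0\le U\le1$, and with $U=1$ on $[1/3,2/3]$. Such cutoffs exist in every Gevrey class of order greater than one [21, Chapter 1].

Let $U_J$ be $U$ rescaled to an interval $J$ of length $\ell$. The inequality $z^k/k!\le e^z$ gives, for a constant $A$,

$$\|U_J\|_s\triangleq\sup_k\frac{\sup|U_J^{(k)}|}{(k!)^s}\le A\sup_k\frac{(A/\ell)^k}{(k!)^\kappa}\le A\exp\big(\kappa(A/\ell)^{1/\kappa}\big). \tag{A3}$$

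Start with $h_0=0$, $I_0=[0,1]$ and $\delta_{-1}=1$. Suppose that $h_j$ equals its maximum $m_j$ throughout an interval $I_j$. For an integer $W_j$, put

$$\delta_j=\exp\big(-W_j^{3/(s-1)}\big),\qquad \ell=|I_j|/(W_j+1).$$

Because $1/\kappa<3/(s-1)$, (A3) allows us to choose $W_j$ so large that $\delta_j\le\delta_{j-1}/8$ and $4\delta_j\|U_J\|_s\le2^{-j}$ for intervals $J$ of length $\ell$.

Run the algorithm on $h_j$ for $W_j$ operations. Some open interval $J\subset I_j$ of length $\ell$ contains no evaluation point. Choose $c\in\{0,4\}$ such that

$$|\xi_{W_j}-m_j-c\delta_j|\ge2\delta_j.$$

Set $h_{j+1}=h_j+c\delta_jU_J$, and let $I_{j+1}$ be the middle third of $J$. Then $h_{j+1}$ equals its maximum $m_{j+1}=m_j+c\delta_j$ throughout $I_{j+1}$.

The functions $h_j$ converge in $\|\cdot\|_s$ to some $h\in\mathcal G^s$ with $0\le h\le1$. The difference $h-h_j$ is supported inside the interval $J$ chosen at stage $j$. The first $W_j$ operations on $h$ therefore coincide with those on $h_j$. Finally,

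$$0\le\max h-m_{j+1}\le4\sum_{l>j}\delta_l<\delta_j,$$

so that $|\xi_{W_j}-\max h|\ge\delta_j$ for every $j$. ∎

## REFERENCES

[1] J.W. Bandler, P.C. Liu and H. Tromp, "A Nonlinear Programming Approach to Optimal Design Centering, Tolerancing and Tuning," IEEE Trans. Circuits and Systems, vol. CAS-23, 1976.

[2] E. Polak and A. Sangiovanni-Vincentelli, "Theoretical and Computational Aspects of the Optimal Design Centering, Tolerancing and Tuning Problem," IEEE Trans. Circuits and Systems, vol. CAS-26, 1979.

[3] E. Polak, "An Implementable Algorithm for the Optimal Design Centering, Tolerancing and Tuning Problem," Memo. UCB/ERL M79/33, University of California, Berkeley, revised 1980.

[4] E. Polak and J.O. Royset, "Algorithms for Finite and Semi-Infinite Min-Max-Min Problems Using Adaptive Smoothing Techniques," J. Optim. Theory Appl., vol. 119, 2003.

[5] B. Zeng and L. Zhao, "Solving Two-Stage Robust Optimization Problems Using a Column-and-Constraint Generation Method," Oper. Res. Lett., vol. 41, 2013.

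[6] H. Djelassi and A. Mitsos, "Global Solution of Semi-infinite Programs with Existence Constraints," J. Optim. Theory Appl., vol. 188, 2021.

[7] C. Melcher and E. Yazdandoost Hamedani, "Max-Structured Nonsmooth Nonconvex Semi-Infinite Optimization," arXiv:2612.33808, 2026.

[8] R. Hettich and K.O. Kortanek, "Semi-infinite Programming: Theory, Methods, and Applications," SIAM Review, vol. 35, 1993.

[9] T. Seidel and K.-H. Küfer, "An Adaptive Discretization Method Solving Semi-infinite Optimization Problems with Quadratic Rate of Convergence," arXiv:1910.13798, 2019.

[10] H. Günzel, H.Th. Jongen and O. Stein, "Generalized Semi-infinite Programming: On Generic Local Minimizers," J. Global Optim., vol. 42, 2008.

[11] A. Gabrielov, "Complements of Subanalytic Sets and Existential Formulas for Analytic Functions," Invent. Math., vol. 125, 1996.

[12] G.O. Jones and A.J. Wilkie, "Locally Polynomially Bounded Structures," Bull. London Math. Soc., vol. 40, 2008.

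[13] A.J. Wilkie, "Some Local Definability Theory for Holomorphic Functions," in Model Theory with Applications to Algebra and Analysis, vol. 1, Cambridge University Press, 2008.

[14] A.J. Wilkie, "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function," J. Amer. Math. Soc., vol. 9, 1996.

[15] A. Leykin, J. Verschelde and A. Zhao, "Newton's Method with Deflation for Isolated Singularities of Polynomial Systems," Theoret. Comput. Sci., vol. 359, 2006.

[16] A. Macintyre and A.J. Wilkie, "On the Decidability of the Real Exponential Field," in Kreiseliana, A K Peters, 1996.

[17] E.M. Gold, "Language Identification in the Limit," Information and Control, vol. 10, 1967.

[18] L. van den Dries, "A Generalization of the Tarski–Seidenberg Theorem, and Some Nondefinability Results," Bull. Amer. Math. Soc., vol. 15, 1986.

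[19] J.-P. Rolin, P. Speissegger and A.J. Wilkie, "Quasianalytic Denjoy–Carleman Classes and O-minimality," J. Amer. Math. Soc., vol. 16, 2003.

[20] H.T. Kung, "The Computational Complexity of Algebraic Numbers," SIAM J. Numer. Anal., vol. 12, 1975.

[21] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
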